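\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\hist}{\mathfrak F}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Cautious optimization under feedback:\\ sharp rates and minimal excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

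\begin{abstract}
Online cautious optimization certifies upper bounds on an unknown cost by intersecting the sets of parameters consistent with successive batches of noisy measurements. Eising and Cort\'es showed that this intersection shrinks to the true parameter if the noise is uniform on the solution set of a quadratic matrix inequality and every batch of regressors has smallest singular value at least $a>0$. We give sharp forms of their theorem for regressors chosen by feedback. With $p$ basis functions and singular values in $[a,A]$, the worst-case radius after $k$ batches has exact order $a^{-1}\min\{(1+\log(A/a))^{1-1/p}k^{-1},\,k^{-2/(p+1)}\}$. We also replace $a$ by a vanishing sequence and obtain necessary and sufficient conditions for shrinkage. These differ for open-loop designs, bounded feedback, and unrestricted feedback. As an application, online local descent converges even when its measurements concentrate at the optimizer.
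\end{abstract}

\section{Introduction}

When a cost function is known only through noisy measurements, a guarantee on its value must hold for every model that the data have not ruled out. Such guarantees become accurate only if the set of remaining models becomes small. In an online scheme, each measurement is placed after the earlier ones have been seen, and so the data can be poorest exactly where the uncertainty is largest. Moreover, one would like to reduce the probing as the scheme nears an optimizer. This paper determines how much feedback can slow down the shrinkage of the set of models, and how little probing is enough.

\emph{Literature review:} Cautious optimization was introduced by Eising and Cort\'es \cite{EC,EC2}, using the quadratic matrix inequality (QMI) noise models of \cite{QMI}. Their online guarantees rest on \cite[Thm.~5.1]{EC}: with uniform noise and a fixed positive lower bound on the singular values of each batch, the consistent set shrinks to the true parameter in probability. That theorem gives no rate and places no upper bound on the regressors.

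In set-membership identification, convergence under persistent excitation is classical \cite{BCT,Ak}. For $k$ uniform samples from a convex body, the set of consistent translations has size of order $1/k$ \cite{MM}. For regressors generated by a dynamical system, \cite{Li} obtains the rate $1/k$, up to logarithms, for noise in a cube, and \cite{ZYO} gives a lower bound of that order. General convex noise sets are treated in \cite{XL}, and nonlinear systems in \cite{YLY,MGDL}. The bounds in \cite{Li,XL,MGDL} require bounded regressors and a stochastic form of persistent excitation. The recent work \cite{XL2} dispenses with excitation, but it bounds the regret of a bandit algorithm and not the size of the set. Its method of counting cuts that reduce a volume is the idea behind Lemma~\ref{lem:budget} below.

For least squares, Lai and Wei \cite{LW} showed that feedback costs a logarithmic amount of excitation; see \cite{Kh} for related lower bounds. We borrow from these works the idea of steering the regressors with past noise. To our knowledge, sharp counterparts for the consistent set were not available.

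\emph{Statement of contributions:} We strengthen \cite[Thm.~5.1]{EC} in two ways. Let $p\geq2$ be the number of basis functions.
\begin{enumerate}
\item We find the worst-case radius of the consistent set, up to dimensional constants, jointly in the number of batches, the confidence level, and the range of the singular values (Theorem~\ref{thm:rate}). Under the hypotheses of \cite[Thm.~5.1]{EC}, the sharp rate is $k^{-2/(p+1)}$, not $1/k$. For this case we also compute exactly the largest probability that a false function value survives (Theorem~\ref{thm:exact}).
\item We characterize the nonincreasing sequences $a_k$ that can replace the constant lower bound (Theorem~\ref{thm:iff}). For open-loop designs, bounded feedback, and unrestricted feedback, the respective conditions are
\[
\sum_k a_k=\infty,\qquad
\sum_k a_k\Big(\frac{a_1+\dots+a_k}{\log(k+1)}\Big)^{p-1}=\infty,\qquad
\sum_k a_k^{(p+1)/2}=\infty .
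\]
\end{enumerate}
We then prove almost sure convergence of online local descent on a compact set with vanishing probing, assuming convexity of the true cost only.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm, $\sigma_-$ for the smallest singular value, and $e_i$ for standard basis vectors. For a symmetric $\Pi\in\R^{(m+T)\times(m+T)}$ with $\Pi_{22}\in\R^{T\times T}$ invertible, $\Pi|\Pi_{22}:=\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}$ and
\[
\mathcal Z(\Pi):=\Big\{Z\in\R^{T\times m}\ \Big|\ \begin{bmatrix}I\\ Z\end{bmatrix}^{\top}\Pi\begin{bmatrix}I\\ Z\end{bmatrix}\geq0\Big\}.
\]
The positive constants $C,C_1,\kappa$, and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, depend only on the dimensions $p,m,T$ introduced next.

\section{Problem formulation}

Let $b:\R^n\to\R^p$ collect known basis functions, and let $\phi^\theta(z):=\theta^\top b(z)$ for $\theta\in\R^{p\times m}$. The unknown function is $\hat\phi=\phi^{\hat\theta}$. Batch $j\geq1$ consists of $T$ measurements,
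\[
Y_j=\hat\theta^\top\Phi_j+W_j ,
\]
where the columns of $\Phi_j\in\R^{p\times T}$ are the values of $b$ at the measured points. Throughout, $2\leq p\leq T$ and $q:=p-1$.

\begin{assumption}[Noise model]\label{as:noise}
We have $\Pi_{22}<0$ and $Q:=\Pi|\Pi_{22}>0$. There is a filtration $(\hist_j)$ such that $\Phi_j$ is $\hist_{j-1}$-measurable, while $W_j^\top$ is $\hist_j$-measurable, independent of $\hist_{j-1}$, and uniform on $\mathcal Z(\Pi)$.
\end{assumption}

This assumption is in force in all results. The parameters consistent with batch $j$, and with the first $k$ batches, form the sets
\[
\Theta_j:=\{\theta\mid Y_j^\top-\Phi_j^\top\theta\in\mathcal Z(\Pi)\},\qquad \bar\Theta_k:=\Theta_1\cap\dots\cap\Theta_k .
\]
For $c\in\R^m$, the best guaranteed upper bound on $c^\top\hat\phi(z)$ is $g_c(z;\bar\Theta_k):=\sup_{\theta\in\bar\Theta_k}c^\top\phi^\theta(z)$.

It is convenient to normalize the data by
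\[
X_j:=-(-\Pi_{22})^{1/2}(W_j^\top+\Pi_{22}^{-1}\Pi_{21})Q^{-1/2},\qquad G_j:=(-\Pi_{22})^{1/2}\Phi_j^\top .
\]
Completing the square shows that $X_j$ is uniform on $\{X\in\R^{T\times m}\mid\norm X\leq1\}$, and that $\theta\in\bar\Theta_k$ if and only if $\Delta:=(\theta-\hat\theta)Q^{-1/2}$ belongs to
\[
D_k:=\{\Delta\in\R^{p\times m}\mid \norm{X_j+G_j\Delta}\leq1\text{ for all }j\leq k\}.
\]
These sets are convex, nested, and contain $0$. Their \emph{radius} is $R_k:=\sup_{\Delta\in D_k}\norm\Delta$, and
\begin{equation}\label{eq:gap}
0\leq g_c(z;\bar\Theta_k)-c^\top\hat\phi(z)=\sup_{\Delta\in D_k}b(z)^\top\Delta Q^{1/2}c\leq|b(z)|\,|Q^{1/2}c|\,R_k .
\end{equation}

We call $(G_j)$ a \emph{design}. It is \emph{open-loop} if it is deterministic, and \emph{bounded} if $\sup_j\norm{G_j}$ is at most a deterministic constant. Any matrix is allowed as $G_j$, as happens for the basis $b(z)=z$. In these terms, \cite[Thm.~5.1]{EC} states that $R_k\to0$ in probability if $\sigma_-(G_j)\geq a>0$ for all $j$.

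\begin{problem}[Shrinkage of the consistent set]\label{prob}\leavevmode
\begin{enumerate}
\item (Worst-case rate) Determine how large $R_k$ can be when the singular values of all $G_j$ lie in $[a,A]$, where $A=\infty$ is allowed.
\item (Minimal excitation) Determine the sequences $(a_j)$ for which $\sigma_-(G_j)\geq a_j$ forces $R_k\to0$.
\end{enumerate}
\end{problem}

Sections~\ref{sec:rate} and~\ref{sec:vanishing} address these two questions in turn, and Section~\ref{sec:online} applies the answers to online optimization.

\section{Rates of shrinkage under feedback}\label{sec:rate}

Let $X$ be a normalized noise matrix, and let $X^+$ and $X^-$ consist of its first $q$ and last $T-q$ rows. We define the \emph{slacks} $\delta:=1-\norm X$ and $\delta^-:=1-\norm{X^-}$, and write $\delta_j$ for the slack of $X_j$. If $u,y$ are top left and right unit singular vectors of $X$, then
\begin{equation}\label{eq:cut}
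\norm{X+V}\leq1\quad\Longrightarrow\quad u^\top Vy\leq\delta ,
\end{equation}
and likewise for $X^-$. By Lemma~\ref{lem:noise}, in both cases the slack and the two vectors are independent, the vectors are uniform on their spheres, and
\begin{equation}\label{eq:slack}
x\leq\PP(\delta<x)\leq Tmx,\qquad \PP(\delta^-<x)\asymp x^{(p+1)/2}\qquad(0\leq x\leq1).
\end{equation}
In particular, for a fixed matrix $V$,
\begin{equation}\label{eq:hit}
\PP\big(u^\top Vy\geq\tfrac12\norm V,\ \delta<\tfrac14\norm V\big)\gtrsim\min\{1,\norm V\},
\end{equation}
because the first inequality holds when $u$ and $y$ are within $1/4$ of the top singular vectors of $V$.

\subsection{Upper bounds on the consistent set}

Fix $\eps>0$. Let $K_j:=D_j\cap\{\norm\Delta\leq\eps\}$, with $K_0$ the whole ball, and define the $\hist_{j-1}$-measurable quantities
\[
x_j:=\min\{1,\eps\sigma_-(G_j)\},\qquad
\rho_j:=\min\Big\{1,\max_{\Delta\in K_{j-1}}\norm{G_j\Delta}\Big\},
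\]
\[
\chi_j:=x_j^{(p+1)/2}+x_j\Big(1+\frac{\rho_j}{x_j}\Big)^{-q},
\]
with $\chi_j:=0$ if $x_j=0$. Note that $\chi_j$ increases with $x_j$ and decreases with the \emph{width} $\rho_j$. It bounds from below, up to a constant, the chance that batch $j$ removes an entire cap of $K_{j-1}$.

\begin{lemma}[Exclusion of distant parameters]\label{lem:exclusion}
For every design, $k\geq1$, and $s>0$,
\[
\PP\Big(R_k>\eps,\ \sum_{j\leq k}\chi_j\geq s\Big)\leq 9^{p+m}e^{-\kappa s}.
\]
In particular, $\lim_kR_k\leq\eps$ almost surely on the event $\sum_j\chi_j=\infty$.
\end{lemma}

\begin{proof}
Fix unit vectors $\beta\in\R^p$ and $\gamma\in\R^m$. Call $\Delta$ \emph{distant} if $\norm\Delta\leq\eps$ and $\beta^\top\Delta\gamma\geq\eps/2$. Let $E_j$ be the event that $K_j$ contains a distant matrix. We first show that
\begin{equation}\label{eq:hazard}
\PP(E_j^{\rm c}\mid\hist_{j-1})\geq\kappa\chi_j .
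\end{equation}
Condition on $\hist_{j-1}$, drop the index from $G_j,X_j,x_j,\rho_j$, and assume $x>0$. The unit vector $\nu$ in the direction of $G(G^\top G)^{-1}\beta$ satisfies $\nu^\top G=\lambda\beta^\top$ with $\lambda\geq\sigma_-(G)$. An orthogonal change of coordinates in $\R^T$ preserves the law of $X$, so we may take $\im G=\operatorname{span}(e_1,\dots,e_p)$ and $\nu=e_p$. Then
\begin{equation}\label{eq:lower-rows}
(X+G\Delta)^-=X^-+\lambda e_1\beta^\top\Delta .
\end{equation}
Moreover, if $\Delta$ is distant and $|y-\gamma|\leq1/4$, then $\lambda\beta^\top\Delta y\geq\lambda\eps/4\geq x/4$.

First let $u,y$ be the top singular vectors of $X^-$. By \eqref{eq:cut} and \eqref{eq:lower-rows}, every $\Delta\in K_j$ satisfies $u_1\lambda\beta^\top\Delta y\leq\delta^-$. Hence $E_j$ fails if
\[
u_1\geq\tfrac12,\qquad|y-\gamma|\leq\tfrac14,\qquad\delta^-<\tfrac x8 .
\]
By \eqref{eq:slack}, this has probability $\gtrsim x^{(p+1)/2}$. If $\rho=1$, this proves \eqref{eq:hazard}, since the second term of $\chi_j$ is then at most $x^p\leq x^{(p+1)/2}$.

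If $\rho<1$, then $\norm{G\Delta}\leq\rho$ on $K_{j-1}$. Now let $u,y$ be the top singular vectors of $X$, and let $u^+$ consist of the first $q$ entries of $u$. Suppose that
\[
u_p\geq\tfrac12,\qquad\rho|u^+|\leq\tfrac x{16},\qquad|y-\gamma|\leq\tfrac14,\qquad\delta<\tfrac x{16}.
\]
Then every distant $\Delta\in K_{j-1}$ has $u^\top G\Delta y\geq x/8-\rho|u^+|>\delta$, and $E_j$ fails by \eqref{eq:cut}. The density of $u^+$ is bounded below near $0\in\R^q$, and the direction of the remaining entries of $u$ is uniform and independent of $u^+$. Thus this event has probability $\gtrsim x\min\{1,x/\rho\}^q$, which completes the proof of \eqref{eq:hazard}.

Since $E_j\subseteq E_{j-1}$, the process $\mathbf 1_{E_k}\exp(\kappa\sum_{j\leq k}\chi_j)$ is a supermartingale. Therefore $\PP(E_k,\sum_{j\leq k}\chi_j\geq s)\leq e^{-\kappa s}$. If $R_k>\eps$, then by convexity $K_k$ contains a matrix of norm $\eps$. That matrix is distant for some pair $(\beta,\gamma)$ from fixed $1/4$-nets of the two spheres, and there are at most $9^{p+m}$ such pairs. This gives the bound. The last assertion follows by letting $k\to\infty$ and then $s\to\infty$.
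\end{proof}

A design can keep $\chi_j$ small by using large widths. The next result limits their sum.

\begin{lemma}[Bound on the total width]\label{lem:budget}
For every design, $k\geq1$, and $t\geq1$, with probability at least $1-2e^{-t}$,
\[
\sum_{j\leq k}\rho_j\lesssim t+\log\Big(1+\eps k\max_{j\leq k}\norm{G_j}\Big).
\]
\end{lemma}

\begin{proof}
Let $r=\max_{\Delta\in K_{j-1}}\norm{G_j\Delta}$ be attained at $\Delta^*$. On the event in \eqref{eq:hit} with $V=G_j\Delta^*$, each $\Delta$ in the subset $\frac56\Delta^*+\frac16K_{j-1}$ of $K_{j-1}$ satisfies
\[
u^\top G_j\Delta y\geq\tfrac5{12}r-\tfrac16r=\tfrac14r>\delta_j ,
\]
and is therefore removed. Let $I_j$ be the indicator of the event $\vol K_j\leq(1-6^{-pm})\vol K_{j-1}$. We have shown that $\PP(I_j=1\mid\hist_{j-1})\gtrsim\rho_j$, so $\E[e^{-I_j}\mid\hist_{j-1}]\leq e^{-\kappa\rho_j}$. Thus $\exp\sum_{j\leq k}(\kappa\rho_j-I_j)$ has mean at most one, and with probability at least $1-e^{-t}$,
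\[
\kappa\sum_{j\leq k}\rho_j\leq t+\sum_{j\leq k}I_j\lesssim t+\log\frac{\vol K_0}{\vol K_k}.
\]
By \eqref{eq:slack}, with probability at least $1-e^{-t}$ we also have $\delta_j\geq e^{-t}/(Tmk)$ for all $j\leq k$. Then $K_k$ contains the ball about $0$ of radius $\min\{\eps,\,e^{-t}/(Tmk\max_{j\leq k}\norm{G_j})\}$, and the claim follows.
\end{proof}

\subsection{Designs that preserve uncertainty}

We now construct designs for which both terms of $\chi_j$ have the correct order. They maintain a ball of false parameters and align the regressors so that its center is barely excited. Here the widths $\rho_j$ are prescribed in advance. For $h\in\R^q$ and $x\in\R$, write
\[
V(h,x):=\begin{bmatrix}h^\top&x&0&\cdots&0\end{bmatrix}^\top e_1^\top\in\R^{T\times m}.
\]

\begin{proposition}[Tracking design]\label{prop:track}
Fix $\hat\theta$, $\eps>0$, and deterministic numbers $a_j>0$ and $\rho_j\geq4\eps a_j$. There is a design with $\sigma_-(G_j)\geq a_j$ for all $j$, and there are independent events $\mathcal A_j$ with
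\[
\PP(\mathcal A_j^{\rm c})\leq\psi_j:=C_1\big((\eps a_j)^{(p+1)/2}+(\eps a_j)^p\rho_j^{-q}\big),
\]
such that the following hold:
\begin{enumerate}
\item On $\mathcal A_1\cap\dots\cap\mathcal A_k$, some $\Delta\in D_k$ has $e_p^\top\Delta e_1=\eps$ and $\norm\Delta\leq2\eps$;
\item We have $\norm{G_1}\leq3\rho_1/\eps$ and, for each $t>0$, with probability at least $1-e^{-t}$,
\[
\norm{G_j}\leq\frac{3\rho_j}{\eps}\exp\Big(2t+12Tm\sum_{i\leq j}\rho_i\Big)\quad\text{for all }j.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $s\in\R^q$, let $\Delta(s):=\eps[s^\top\ 1]^\top e_1^\top$. We construct nested closed balls $B_j\subset\R^q$, with centers $s_j$ and radii $r_j$, such that $\Delta(B_j)\subseteq D_{j-1}$. Start with $s_1=0$ and $r_1=1/2$, and use
\begin{equation}\label{eq:design}
G_j=\begin{bmatrix}d_jI_q&0\\0&2a_j\\0&0\end{bmatrix}\begin{bmatrix}I_q&-s_j\\0&1\end{bmatrix},\qquad d_j:=\frac{\rho_j}{\eps r_j}.
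\end{equation}
Since $|s_j|\leq1/2$, the second factor has singular values in $[1/2,3/2]$. Since $d_j\geq2a_j$, we get $\sigma_-(G_j)\geq a_j$ and $\norm{G_j}\leq3d_j/2$. Also,
\[
G_j\Delta(s)=V(h,2\eps a_j),\qquad h=\rho_j(s-s_j)/r_j ,
\]
and $s\in B_j$ corresponds to $|h|\leq\rho_j$.

Let $\mathcal A_j$ be the event that $\norm{X_j+V(h^*,4\eps a_j)}\leq1$ for some $|h^*|\leq\rho_j$. It depends only on $X_j$, and Lemma~\ref{lem:completion}(ii) gives $\PP(\mathcal A_j^{\rm c})\leq\psi_j$. If $\mathcal A_j$ fails, use $G_i=a_i[I_p\ 0]^\top$ for all $i>j$. Otherwise, take the $h^*$ of least norm and update the ball as follows.

If $\delta_j\geq2\rho_j$, all $|h|\leq\rho_j$ are consistent with batch $j$, and we set $B_{j+1}=B_j$. If $\delta_j<2\rho_j$, convexity of the norm gives
\[
\norm{X_j+V(h^*/2,2\eps a_j)}\leq1-\delta_j/2 .
\]
Hence all $h$ with $|h-h^*/2|\leq\delta_j/4$ are consistent with batch $j$, and they satisfy $|h|\leq\rho_j$. Let $B_{j+1}$ be the corresponding ball of values of $s$. This proves (i).

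For (ii), put $\omega_j:=4\rho_j/\delta_j$ if $\delta_j<2\rho_j$, and $\omega_j:=1$ otherwise. Until the first failure, $r_{j+1}=r_j/\omega_j$. Therefore $\norm{G_j}\leq(3\rho_j/\eps)\prod_{i<j}\omega_i$, and this bound also holds after a failure. The density of $\delta_j$ is at most $Tm$, so
\[
\E\,\omega_j^{1/2}\leq1+Tm\int_0^{2\rho_j}(4\rho_j/\delta)^{1/2}\,d\delta\leq e^{6Tm\rho_j}.
\]
The maximal inequality for the nonnegative supermartingale $\prod_{i\leq j}\omega_i^{1/2}e^{-6Tm\rho_i}$ now gives (ii).
\end{proof}

\begin{remark}[Information used by the design]\label{rem:tuned}
The design recovers past noise from past data using a fixed nominal parameter. It is thus a causal feedback law, and the proposition describes its behavior when the nominal and true parameters agree. This suffices to show sharpness of a theorem that covers all parameters and all designs.
\end{remark}

\subsection{The worst-case rate}

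The preceding results combine to solve Problem~\ref{prob}(i).

\begin{theorem}[Sharp rate of shrinkage]\label{thm:rate}
Let $0<a\leq A\leq\infty$, with $a$ finite, and let $1\leq t\leq k$. Define
\[
\eps^*:=\frac{t}{ak}\,\mu^{1-1/p},\qquad
\mu:=\min\Big\{1+\frac{\log(A/a)}t,\ \Big(\frac kt\Big)^{p/(p+1)}\Big\}.
\]
\begin{enumerate}
\item Every design with all singular values in $[a,A]$ satisfies $\PP(R_k>C\eps^*)\leq e^{-t}$.
\item For every $\hat\theta$ and all unit vectors $\beta\in\R^p$, $\gamma\in\R^m$, some such design satisfies
\[
\PP\Big(\sup_{\Delta\in D_k}\beta^\top\Delta\gamma\geq\eps^*/C\Big)>e^{-t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\log(A/a)$, and note that $\mu\geq1$ and $a\eps^*\leq(t/k)^{2/(p+1)}$.

(i) Let $\eps=\lambda\eps^*$, where $\lambda\geq1$ is a constant to be chosen, and let $x=a\eps$. If $x\geq1$, then $R_k\leq2/a\leq2\eps$, because $\norm{G_1\Delta}\leq2$ on $D_1$. Assume therefore that $x<1$, so that $x_j\geq x$ for all $j$.

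If $\mu=(k/t)^{p/(p+1)}$, then $\sum_{j\leq k}\chi_j\geq kx^{(p+1)/2}\geq\lambda t$. Otherwise $\mu t=t+L$, and $kx=\lambda t\mu^{q/p}\leq\lambda\mu t$. By Lemma~\ref{lem:budget}, with probability at least $1-2e^{-t-2}$,
\[
\sum_{j\leq k}\rho_j\lesssim t+\log(1+kxe^L)\leq t+L+kx\leq2\lambda\mu t .
\]
On this event, Jensen's inequality gives
\[
\sum_{j\leq k}\chi_j\geq\sum_{j\leq k}x\Big(1+\frac{\rho_j}x\Big)^{-q}\geq\frac{(kx)^p}{(kx+\sum_{j\leq k}\rho_j)^q}\gtrsim\frac{\lambda^pt^p\mu^q}{(\lambda\mu t)^q}=\lambda t .
\]
In both cases, Lemma~\ref{lem:exclusion} yields $\PP(R_k>\eps)\leq2e^{-t-2}+9^{p+m}e^{-\kappa\lambda t}$. This is at most $e^{-t}$ for a sufficiently large $\lambda$.

(ii) By orthogonal changes of coordinates, take $\beta=e_p$ and $\gamma=e_1$. Consider Proposition~\ref{prop:track} with
\[
a_j=a,\qquad\eps=\eta\eps^*,\qquad\rho_j=\frac{\mu t}{48Tmk}.
\]
For $\eta\leq1/(192Tm)$ we have $\rho_j\geq4\eps a$, and $\psi_j\lesssim(\eta^{(p+1)/2}+\eta^p)\,t/k$. Fix the constant $\eta$ so that $\psi_j\leq t/(8k)$. Then $\mathcal A_1\cap\dots\cap\mathcal A_k$ has probability at least $(1-t/(8k))^k\geq e^{-t/4}$.

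Choose a constant $\mu_0$ such that $\log(\mu/\eta)+3\leq3\mu/4$ for all $\mu>\mu_0$. If $\mu>\mu_0$, then with probability at least $1-e^{-t}$,
\[
\max_{j\leq k}\frac{\norm{G_j}}a\leq\frac\mu\eta\,e^{2t+\mu t/4}\leq e^{(\mu-1)t}\leq\frac Aa .
\]
Modify the design so that it switches permanently to $a[I_p\ 0]^\top$ if the bound $A$ is about to be exceeded. The modified design is admissible, and the supremum in (ii) is at least $\eta\eps^*$ with probability at least $e^{-t/4}-e^{-t}>e^{-t}$.

If $\mu\leq\mu_0$, use $G_j=a[I_p\ 0]^\top$ throughout, and let $\eps=t/(4Tmak)\gtrsim\eps^*$. Then $\eps e_pe_1^\top\in D_k$ whenever $\delta_j\geq a\eps$ for all $j\leq k$. This has probability at least $(1-t/(4k))^k>e^{-t}$.
\end{proof}

For fixed $A/a$ and $t$ we recover the familiar order $1/k$, and the theorem identifies $(1+\log(A/a))^{1-1/p}$ as the exact cost of poor conditioning. For $A=\infty$, which is the setting of \cite[Thm.~5.1]{EC}, we obtain $\eps^*=a^{-1}(t/k)^{2/(p+1)}$. By \eqref{eq:gap}, both the upper and the lower bound also apply to the conservatism of $g_c(z;\bar\Theta_k)$ at any given $z$.

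When $A=\infty$, the worst case can be computed exactly. Define
\[
H(x):=\PP\big(\norm{X^-+xe_1e_1^\top}\leq1\big),\qquad x\geq0,
\]
where the density of $X^-$ is given in Lemma~\ref{lem:noise}. This function is continuous, and it is nonincreasing by convexity of the unit ball.

\begin{theorem}[Exact survival probability of a false value]\label{thm:exact}
Let $\beta\in\R^p$ be a unit vector, $v\in\R^m\setminus\{0\}$, and $a_1,\dots,a_k>0$. Then
\[
\sup\,\PP\big(\Delta^\top\beta=v\text{ for some }\Delta\in D_k\big)=\prod_{j=1}^kH(a_j|v|),
\]
where the supremum is over all designs with $\sigma_-(G_j)\geq a_j$. The supremum is unchanged if we only ask that each batch separately be consistent with some $\Delta$ satisfying $\Delta^\top\beta=v$.
\end{theorem}

\begin{proof}
By \eqref{eq:lower-rows}, batch $j$ is consistent with such a $\Delta$ only if $\norm{X_j^-+\lambda e_1v^\top}\leq1$ in suitable coordinates, where $\lambda\geq a_j$. Given $\hist_{j-1}$, this has probability $H(\lambda|v|)\leq H(a_j|v|)$. This proves the upper bound for both events.

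For the lower bound, take $\beta=e_p$ and $v=\eps e_1$, and fix $\eta\in(0,1)$. In \eqref{eq:design}, replace $2a_j$ by $a_j':=a_j/(1-\eta)$, start from $r_1=\eta$, and take $d_j=\max\{a_j',3/(\eps r_j)\}$. Then $\sigma_-(G_j)\geq a_j$. Suppose that $\norm{X_j^-+\eps a_j'e_1e_1^\top}<1$, which has probability $H(\eps a_j')$. Lemma~\ref{lem:completion}(i) gives an $h$ with $\norm{X_j+V(h,\eps a_j')}<1$, and necessarily $|h|<2$. Thus $s=s_j+h/(\eps d_j)$ lies in the interior of $B_j$, and a small ball about $s$ can serve as $B_{j+1}$. If the supposition fails, continue with any admissible matrices. The value $v$ survives with probability at least $\prod_jH(\eps a_j')$, and we let $\eta\to0$.
\end{proof}

For $m=1$, this means that $g_c(z;\bar\Theta_k)$ has the same worst-case tail probabilities as $\min_{j\leq k}g_c(z;\Theta_j)$. The latter requires only the closed-form expression of \cite[Thm.~3.6]{EC}.

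\begin{example}[Two basis functions]
Let $m=1$, $p=T=2$, and $a_j=1$. Then $X^-$ has density $\frac2\pi\sqrt{1-w^2}$ on $[-1,1]$, so $1-H(x)\sim\frac{4\sqrt2}{3\pi}x^{3/2}$ as $x\to0$. The worst-case probability that an error $sk^{-2/3}$ is still consistent after $k$ batches therefore tends to $\exp(-\frac{4\sqrt2}{3\pi}s^{3/2})$.
\end{example}

\section{Shrinkage under vanishing excitation}\label{sec:vanishing}

We turn to Problem~\ref{prob}(ii). To isolate the effect of feedback, we first record that conditioning plays no role for open-loop designs.

\begin{lemma}[Open-loop designs]\label{lem:open}
For an open-loop design with $\sigma_-(G_j)\geq a_j>0$, and for $t\geq1$, we have $R_k\lesssim t/\sum_{j\leq k}a_j$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Let $d=pm$, and consider the norm $N(\Delta):=\sum_{j\leq k}\norm{G_j\Delta}\geq\norm\Delta\sum_{j\leq k}a_j$. By Auerbach's lemma, there is a basis $\Delta_1,\dots,\Delta_d$ with $N(\Delta_i)=1$ in which the coordinates of any $\Delta$ are at most $N(\Delta)$ in modulus. Hence the numbers $w_j:=\sum_i\norm{G_j\Delta_i}$ satisfy $\norm{G_j\Delta}\leq w_jN(\Delta)$ and $\sum_jw_j=d$.

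If $N$ exceeds $s$ somewhere on $D_k$, then $D_k$ meets the set $\{\Delta\mid N(\Delta)=s,\ \max_j\norm{G_j\Delta}\leq2\}$. Cover this set by at most $(1+16d)^d$ balls of $N$-radius $s/(8d)$ centered in it. For a center $\Delta^\circ$, let $r_j=\norm{G_j\Delta^\circ}$ and $J=\{j\mid r_j\geq w_js/(2d)\}$. Then $\sum_{j\in J}r_j\geq s/2$. For $j\in J$, the event in \eqref{eq:hit} with $V=G_j\Delta^\circ$ excludes the whole ball, since $\norm{G_j(\Delta-\Delta^\circ)}\leq r_j/4$ on it. These events are independent and have probability $\gtrsim r_j$. Thus $\PP(\sup_{D_k}N>s)\leq(1+16d)^de^{-\kappa s}$, and we take $s=Ct$.
\end{proof}

\begin{theorem}[Necessary and sufficient excitation]\label{thm:iff}
Let $(a_k)$ be positive and nonincreasing, and let $\bar a_k:=a_1+\dots+a_k$. Among the designs with $\sigma_-(G_k)\geq a_k$ for all $k$, we have $R_k\to0$ almost surely
\begin{enumerate}
\item for every open-loop design if and only if $\sum_ka_k=\infty$;
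\item for every bounded design if and only if
\begin{equation}\label{eq:test}
\sum_ka_k\Big(\frac{\bar a_k}{\log(k+1)}\Big)^{p-1}=\infty;
\end{equation}
\item for every design if and only if $\sum_ka_k^{(p+1)/2}=\infty$.
\end{enumerate}
If one of these series converges, then for every $\hat\theta$ some design in the corresponding class has $\lim_kR_k>0$ almost surely.
\end{theorem}

\begin{proof}
Write $\ell_k:=\log(k+1)$.

($\Leftarrow$): Part (i) follows from Lemma~\ref{lem:open} and the monotonicity of $R_k$. For the other parts, fix $\eps\leq1/a_1$, so that $x_j\geq\eps a_j$. By Lemma~\ref{lem:exclusion}, it suffices to show that $\sum_j\chi_j=\infty$ almost surely. For (iii) this is immediate.

For (ii), apply Lemma~\ref{lem:budget} with $t=2\ell_k$. By the Borel--Cantelli lemma, there is almost surely a finite $M$ with $\sum_{j\leq k}\rho_j\leq\eps M\ell_k$ for all $k$. The weighted Carleman inequality \cite[Thm.~349]{HLP} states that, for positive $a_j$ and $y_j$,
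\[
\sum_ka_k\Big(\prod_{j\leq k}y_j^{a_j}\Big)^{1/\bar a_k}\leq e\sum_ja_jy_j .
\]
Take $y_j=(1+\rho_j/(\eps a_j))^{-q}$. By the inequality of arithmetic and geometric means, the $k$th geometric mean on the left is at least $(1+M\ell_k/\bar a_k)^{-q}$. Hence
\[
\sum_j\chi_j\geq\eps\sum_ja_jy_j\geq\frac{\eps}{e(1+M)^q}\sum_ka_k\min\{1,\bar a_k/\ell_k\}^q .
\]
If $\bar a_k\leq\ell_k$ for all large $k$, the last series diverges by \eqref{eq:test}. Otherwise, $\bar a_k>\ell_k$ for infinitely many $k$. For each such $k$, the indices $j\leq k$ with $\bar a_j\geq\bar a_k/2$ satisfy $\bar a_j/\ell_j\geq1/2$, and their weights $a_j$ sum to at least $\bar a_k/2$. The series is thus at least $2^{-p}\ell_k$, and again it diverges.

($\Rightarrow$): In (i), let $\sum_ja_j<\infty$ and $G_j=a_j[I_p\ 0]^\top$. By \eqref{eq:slack} and the Borel--Cantelli lemma, $\inf_j\delta_j/a_j>0$ almost surely. Every $D_k$ contains the ball of this radius.

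For (ii), suppose that the series in \eqref{eq:test} converges. Since $\bar a_k^p\leq p\sum_{j\leq k}a_j\bar a_j^q$, we have $\bar a_k=O(\ell_k)$. By monotonicity, $a_k=O(\ell_k/k)$, and therefore $\sum_ka_k^{(p+1)/2}<\infty$. For $i\geq0$, let
\[
\mathcal I_i:=\{k\mid2^{i-1}<\ell_k\leq2^i\},\qquad\alpha_i:=\sum_{k\in\mathcal I_i}a_k .
\]
From $\alpha_i^p\leq p\sum_{k\in\mathcal I_i}a_k\bar a_k^q$ we obtain $\sum_i\alpha_i^p2^{-iq}<\infty$. Define
\[
\rho_k^\circ:=4a_k+\frac{2^ia_k}{1+\alpha_i}\qquad(k\in\mathcal I_i).
\]
Then
\[
\rho_k^\circ=O(\ell_k^2/k),\qquad\sum_{j\leq k}\rho_j^\circ=O(\ell_k),\qquad\sum_k\frac{a_k^p}{(\rho_k^\circ)^q}\leq\sum_i\frac{(1+\alpha_i)^p}{2^{iq}}<\infty .
\]
Apply Proposition~\ref{prop:track} with $\rho_j=\eps\rho_j^\circ$ and $t=2$. There is an $\eps_0>0$ such that, for all $\eps\leq\eps_0$, we have $\sum_j\psi_j\leq1/4$ and $12Tm\sum_{j\leq k}\rho_j\leq\ell_k/2$ for all $k$. Hence, with probability at least $3/4-e^{-2}>1/2$, all $\mathcal A_j$ occur and all $\norm{G_j}$ are at most
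\[
A:=3e^4\sup_k\rho_k^\circ\sqrt{k+1}<\infty .
\]
The same estimates hold if the construction starts at a later index.

Whenever some $\mathcal A_j$ fails, or the next matrix would have norm above $A$, we restart the construction. For the new attempt, choose $\eps\leq\eps_0$ so small that the current set $D_k$ contains the ball of radius $2\eps$ about $0$. This is possible because all slacks are almost surely positive. The first matrix of an attempt has norm at most $A$, so the design is well defined and bounded. Each attempt continues forever with conditional probability at least $1/2$. Almost surely one does, and then $R_k\geq\eps$ for all $k$, with the $\eps$ of that attempt.

For (iii), take $\rho_j^\circ=4a_j+\sqrt{a_j}$. Then $\sum_j\psi_j\lesssim\eps\sum_ja_j^{(p+1)/2}$ for $\eps\leq1$, and the same restart argument applies without the bound $A$.
\end{proof}

\begin{example}[Critical rates of decay]\label{ex:critical}
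Let $s\geq0$. For $a_k=1/(k\log^s(k+1))$, all open-loop designs shrink if and only if $s\leq1$, whereas all bounded designs shrink if and only if $s\leq1/p$. For $a_k=k^{-s}$, all designs shrink if and only if $s\leq2/(p+1)$. The three conditions are thus distinct. Moreover, \eqref{eq:test} is compatible with $\sum_ka_k^2<\infty$, whereas the least-squares condition of \cite{LW} needs the smallest eigenvalue of $\sum_jG_j^\top G_j$ to diverge.
\end{example}

\begin{remark}[Pointwise and set-wise exclusion]
The proof of \cite[Thm.~5.1]{EC} bounds the probability that a fixed false parameter survives. By \eqref{eq:hit}, each fixed false parameter is almost surely excluded under any design as soon as $\sum_ka_k=\infty$. Theorem~\ref{thm:iff} shows that the whole set may nevertheless fail to shrink, since the surviving parameter is random.
\end{remark}

\begin{remark}[Other noise distributions]
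The proofs of Theorems~\ref{thm:rate} and~\ref{thm:iff} use the noise law only through upper and lower bounds for a single batch. Both theorems therefore hold for independent noise whose density on $\mathcal Z(\Pi)$ lies between two positive constants, such as a truncated Gaussian. The constants then also depend on these bounds.
\end{remark}

\section{Application to online cautious optimization}\label{sec:online}

The online local descent of \cite[Sec.~5.2]{EC} measures on a fixed pattern around each iterate, and its analysis assumes that all initially consistent costs are strictly convex. Theorem~\ref{thm:iff} allows the pattern to contract.

Let $\mathcal S\subset\R^n$ be compact and convex, $f:=c^\top\hat\phi$, and $f^*:=\min_{\mathcal S}f$. Let $\mathcal F$ be a set of $T$ points with $0$ in the interior of $\conv\mathcal F$, and let $\tau_k\in(0,1]$. Starting from $z_1\in\mathcal S$, collect batch $k$ at the points $z_k+\tau_k\mathcal F$, and choose, measurably,
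\begin{equation}\label{eq:descent}
z_{k+1}\in\argmin\big\{g_c(z;\bar\Theta_k)\mid z\in\mathcal S\cap(z_k+\tau_k\conv\mathcal F)\big\}.
\end{equation}
The certified values $J_k:=g_c(z_{k+1};\bar\Theta_k)$ are nonincreasing, and $J_k\geq f(z_{k+1})\geq f^*$.

\begin{theorem}[Local descent with vanishing probing]\label{thm:descent}
Suppose that $b$ is locally Lipschitz, $f$ is convex on $\mathcal S$, and $\sigma_-(G_k)\geq a_k$ for a positive nonincreasing sequence $(a_k)$.
\begin{enumerate}
\item If $\sum_k\tau_k=\infty$ and \eqref{eq:test} holds, then $J_k\to f^*$ almost surely.
\item If $\tau_k$ and $a_k$ are constant, there is an $M_0$ such that $\PP(J_k-f^*>M_0t/k)\leq e^{-t}$ for all $1\leq t\leq k/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g_k:=g_c(\cdot;\bar\Theta_k)$. By \eqref{eq:gap}, there is a deterministic $M$ such that, on $\mathcal S$, the function $g_k-f$ takes values in $[0,MR_k]$ and is $MR_k$-Lipschitz. Choose $\lambda\in(0,1]$ with $\lambda(\mathcal S-\mathcal S)\subseteq\conv\mathcal F$, and let $z^*$ minimize $f$ on $\mathcal S$. The point $z_k+\lambda\tau_k(z^*-z_k)$ is feasible in \eqref{eq:descent}, so convexity of $f$ gives
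\[
J_k\leq g_k(z_k)-\lambda\tau_k(f(z_k)-f^*)+\lambda\tau_kMR_k\operatorname{diam}\mathcal S .
\]
For $k\geq2$, we have $f(z_k)\geq g_k(z_k)-MR_k$ and $g_k(z_k)\leq J_{k-1}$. With $M':=M(1+\operatorname{diam}\mathcal S)$, it follows that
\[
J_k-f^*\leq(1-\lambda\tau_k)(J_{k-1}-f^*)+\lambda\tau_kM'R_k .
\]
Since $R_k$ and $J_k$ are nonincreasing, iteration yields, for $1\leq l\leq k$,
\[
J_k-f^*\leq(J_1-f^*)\exp\Big(-\lambda\sum_{l<j\leq k}\tau_j\Big)+M'R_l .
\]
The design is bounded, because all measured points lie in a compact set. Part (i) now follows from Theorem~\ref{thm:iff}(ii), by letting $k\to\infty$ and then $l\to\infty$. For (ii), take $l=\lceil k/2\rceil$ and apply Theorem~\ref{thm:rate}(i), noting that $J_1$ is bounded because $R_1\leq2/a_1$.
\end{proof}

\begin{example}[Polynomial costs]
Let $b$ consist of the $p$ monomials of degree at most $d\geq1$, and suppose that no nonzero polynomial of degree at most $d$ vanishes on $\mathcal F$. Translation by $z\in\mathcal S$ acts on coefficient vectors with a uniformly bounded inverse, and scaling by $\tau_k$ multiplies each coefficient by at least $\tau_k^d$. Hence we can take $a_k$ proportional to $\tau_k^d$. By Example~\ref{ex:critical}, the choice
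\[
\tau_k=\min\big\{1,\big(k\log^{1/p}(k+1)\big)^{-1/d}\big\}
\]
satisfies the conditions of Theorem~\ref{thm:descent}(i). For convex $f$, the certified values converge to $f^*$, and all measured points approach the set of minimizers.
\end{example}

\section{Conclusions}

We have determined the worst-case rate at which the set of parameters consistent with QMI-bounded random noise shrinks under feedback, and the weakest lower bounds on the excitation of each batch that guarantee shrinkage. Both depend on how strongly the design may excite the directions that are already well identified. These results also justify online local descent with vanishing probing.

Several questions remain. Our constants are not optimized in the dimensions, and our criteria require each batch to have full rank. In addition, the unfavorable designs are tuned to the true parameter, cf.\ Remark~\ref{rem:tuned}. We do not know whether, for a fixed feedback law, $\sum_ka_k=\infty$ already implies shrinkage for Lebesgue almost every $\hat\theta$.

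\appendix
\section{Properties of uniformly distributed noise}

In this appendix, $X$ is uniform on the spectral unit ball of $\R^{T\times m}$.

\subsection{Slacks and singular vectors}

The top singular values of $X$ and $X^-$ are almost surely simple. Their top singular vectors are thus determined up to a common sign, which we choose at random.

\begin{lemma}[Distribution of the slacks]\label{lem:noise}
Let $P:=I-(X^-)^\top X^-$. The matrix $X^-$ has density proportional to $(\det P)^{q/2}$ on its unit ball, and $X^+=UP^{1/2}$ with $U$ uniform on the unit ball of $\R^{q\times m}$ and independent of $X^-$. For each of $X$ and $X^-$, the slack and the two top singular vectors are independent, and the vectors are uniform on their spheres. The density of $\delta$ is at most $Tm$, and \eqref{eq:slack} holds.
\end{lemma}

\begin{proof}
We have $\norm X\leq1$ if and only if $(X^+)^\top X^+\leq P$, and the map $U\mapsto UP^{1/2}$ has Jacobian $(\det P)^{q/2}$. This proves the first claim. The laws of $X$ and $X^-$ are invariant under left and right multiplication by orthogonal matrices, which proves the second. The assertions about $\delta$ follow from $\PP(\delta<x)=1-(1-x)^{Tm}$.

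On the shell $\{\delta^-<x\}$, which has volume $\lesssim x$, we have $\det P\leq2x$. This gives $\PP(\delta^-<x)\lesssim x^{1+q/2}$. For the reverse bound, consider the matrices with $x/2<\delta^-<x$ whose second singular value, if there is one, is at most half the first. By homogeneity they have volume $\gtrsim x$, and on them $\det P\geq(3/4)^{m-1}x/2$. Finally, $1+q/2=(p+1)/2$.
\end{proof}

\subsection{Compensating a perturbation}

The next result describes when a perturbation in row $p$ can be offset in the first $q$ rows. Part (i) is a special case of Parrott's completion theorem \cite{Pa}.

\begin{lemma}[Existence of a small compensation]\label{lem:completion}
Let $x,\rho>0$.
\begin{enumerate}
\item If $\norm X<1$ and $\norm{X^-+xe_1e_1^\top}<1$, then $\norm{X+V(h,x)}<1$ for some $h\in\R^q$.
\item The probability that $\norm{X+V(h,x)}>1$ for all $|h|\leq\rho$ is $\lesssim x^{(p+1)/2}+x^p\rho^{-q}$.
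\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\norm X<1$. Write $X=[w\ X']$, with $w$ the first column, and let $M:=I-X'X'^\top>0$, with $M=I$ if $m=1$. Then $\norm{[v\ X']}\leq1$ if and only if $v$ lies in the ellipsoid $\mathcal E=\{v\mid v^\top M^{-1}v\leq1\}$, whose support function is $\sqrt{\nu^\top M\nu}$. The projection of the interior of $\mathcal E$ onto the last $T-q$ coordinates is the open ellipsoid defined by the lower right block of $M$. This proves (i).

For (ii), we may assume $x<1$. On the event in question, $w+xe_p$ lies outside $\mathcal E+\{(h,0)\mid|h|\leq\rho\}$. By separation, there is a unit vector $\nu$, with first $q$ entries $\nu^+$, such that
\[
\nu^\top(w+xe_p)>\sqrt{\nu^\top M\nu}+\rho|\nu^+| .
\]
Since $w\in\mathcal E$, this gives $|\nu^+|<x/\rho$. It also gives
\[
|(X+V(0,x))^\top\nu|^2=(\nu^\top(w+xe_p))^2+1-\nu^\top M\nu>1 .
\]
Hence $|X^\top\nu|>1-x$, and in particular $\delta<x$. Let $y=X^\top\nu/|X^\top\nu|$. Then $|Xy|^2>1-2x$ and $|Xy-\nu|^2<2x$, so $|X^+y|^2\leq2x^2/\rho^2+4x$. Consequently,
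\[
\delta^-\leq1-|X^-y|^2\leq\eta:=6x+2x^2/\rho^2 .
\]

It remains to bound $\PP(\delta<x,\ \delta^-\leq\eta)$. In the notation of Lemma~\ref{lem:noise}, $I-X^\top X=P^{1/2}(I-U^\top U)P^{1/2}$, which implies $2\delta\geq\delta^-(1-\norm U)$. Thus $\PP(\delta<x\mid X^-)\leq2qmx/\delta^-$. Splitting the range of $\delta^-$ dyadically and using \eqref{eq:slack} and $q\geq1$, we obtain
\[
\PP(\delta<x,\ \delta^-\leq\eta)\lesssim x\sum_{i\geq0}\frac{(2^{-i}\eta)^{1+q/2}}{2^{-i-1}\eta}\lesssim x\eta^{q/2}\lesssim x^{(p+1)/2}+x^p\rho^{-q}.\qedhere
\]
\end{proof}

\end{document}
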